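\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BF}{{\mathbb F}}
\newcommand{\BH}{{\mathbb H}}
\newcommand{\BN}{{\mathbb N}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bC}{{\mathbf C}}
\newcommand{\bN}{{\mathbf N}}
\newcommand{\fA}{{\mathfrak A}}
\newcommand{\fY}{{\mathfrak Y}}
\newcommand{\fm}{{\mathfrak m}}
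\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\ov}[1]{{\overline{#1}}}
\newcommand{\PRO}{\mathcal{PRO}}

\begin{document}

\title[The Lyapunov order for commuting tuples]{The Lyapunov order and Nevanlinna-Pick interpolation:\\ The case of commuting tuples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cohen and Lewkowicz proposed to decide whether $B=f(A)$ for a positive real odd function $f$ by checking that $B$ is a polynomial in $A$ and that every Lyapunov solution of $A$ is one of $B$. Ter Horst and van der Merwe linked this criterion to the fact that, for a single matrix, a certain positive map is automatically completely positive. We determine how far this extends to $d$ commuting $n\times n$ matrices with a common strict Lyapunov solution, with $f$ in the rational Agler class. The criterion holds for all such real pairs exactly when $n\le 6$, and for all such complex pairs exactly when $n\le 10$. In general it must be applied to the direct sum of $k$ copies of the data. For fixed $d$, the least $k$ that always suffices is of order $n^{(d-1)/(2d)}$. For complex pairs we determine it to within one; it equals $(2n)^{1/4}+O(1)$. The same bounds hold for the least $k$ such that $k$-positivity implies complete positivity for all $*$-linear maps whose Hill coefficients are polynomials in $d$ commuting matrices.
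\end{abstract}

\maketitle

\section{Introduction}

A function $f$ with nonnegative real part on the right half-plane preserves Lyapunov inequalities: if $A$ has its spectrum in that half-plane and $HA+A^*H\ge0$, then $Hf(A)+f(A)^*H\ge 0$. This gives a necessary condition for the solvability of the interpolation problem $f(A)=B$. The condition mentions no function theory and makes sense for any number of matrices. This paper is about when it is also sufficient.\smallskip

\noindent{\em One matrix point.}
Let $\PRO$ be the class of real rational positive real odd functions. Cohen and Lewkowicz \cite{CL07,CL09} conjectured that, for a real Lyapunov regular matrix $A$, the matrices $f(A)$ with $f\in\PRO$ are exactly the polynomials $B$ in $A$ that inherit all Lyapunov solutions of $A$. Ter Horst and van der Merwe \cite{tHvdM22} proved this in the suboptimal case. They also report a proof, in van der Merwe's thesis, for the case where $1$ and $-1$ are not both eigenvalues of $B$. In \cite{tHvdM22} the inclusion of solution sets is read as positivity of a linear matrix map, whereas the construction of $f$ requires complete positivity. The gap is closed by a theorem from \cite{tHvdM21}: the two notions coincide for maps whose coefficients lie in the algebra generated by one matrix.\smallskip

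\noindent{\em Several commuting matrices.}
Interpolation criteria of this kind for tuples were obtained, in the setting of Stein inequalities, by Ball, Marx and Vinnikov \cite[Section 6.1]{BMV16} and by Pascoe and Tully-Doyle \cite[Section 5]{PTD22}. They are criteria of the ``complete'' type, in which the data are repeated. We ask how many copies are really needed. For one matrix the answer is one. For $d$ commuting $n\times n$ matrices with a common strict Lyapunov solution, and $d$ fixed, we show that the worst case is of order $n^{(d-1)/(2d)}$. In particular, already for two commuting matrices no fixed number of copies is enough, and the criterion of Cohen and Lewkowicz itself fails for an explicit real $7\times7$ pair.\smallskip

\noindent{\em Summary of the paper.}
Section \ref{S:Order} introduces the Lyapunov orders and the function class, and recalls the complete criterion. The results are stated in Section \ref{S:Main}. In Section \ref{S:Hill} we relate the number of copies to the ranks of linear functionals on the algebra generated by the tuple. Section \ref{S:Socle} shows that only the socle of this algebra matters, which gives the upper bounds. Section \ref{S:Proof} contains the examples that give the lower bounds, and completes the proof.

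\section{The Lyapunov order for commuting tuples}\label{S:Order}

Throughout, $\BF$ is $\BR$ or $\BC$, and $\cH_n$ is the set of Hermitian matrices in $\BF^{n\times n}$. For a square matrix $Y$ we put $\cL_Y(X)=XY+Y^*X$ and $Y^{(k)}=I_k\otimes Y$. The unital algebra generated by a commuting tuple $\bA=(A_1,\ldots,A_d)$ is denoted by $\BF[\bA]$. For $d=1$ this is the bicommutant used in \cite{CL09,tHvdM22}.\smallskip

\noindent{\em The Lyapunov order at level $k$.}
The sets of common strict and non-strict Lyapunov solutions of a tuple $\bA$ in $\BF^{n\times n}$ are
\[
\cH(\bA)=\{H\in\cH_n\colon \cL_{A_j}(H)>0\text{ for all }j\},\qquad
\ov{\cH}(\bA)=\{H\in\cH_n\colon \cL_{A_j}(H)\ge0\text{ for all }j\}.
\]
We call $\bA$ {\em admissible} if its entries commute and $\cH(\bA)\neq\emptyset$. For $B\in\BF^{n\times n}$ and $k\ge1$ we write
\[
\bA\le_k B\quad\text{if}\quad \ov{\cH}(\bA^{(k)})\subset\ov{\cH}(B^{(k)}).
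\]
Padding solutions with zeros shows that $\bA\le_{k+1}B$ implies $\bA\le_kB$. For $d=1$, the relation $\le_1$ is the Lyapunov order of \cite{CL09}. If the single matrix $A$ is Lyapunov regular, that is, $\cL_A$ is invertible, then it is admissible, and $A\le_kB$ says that $\cL_B\cL_A^{-1}$ is $k$-positive.\smallskip

\noindent{\em The function class.}
Let $\BC_+$ be the open right half-plane and $\Omega=\BC_+^d\cup(-\BC_+^d)$. The joint eigenvalues of an admissible tuple lie in $\Omega$. Indeed, if $A_jv=\la_jv$ for all $j$, with $v\ne0$, and $H\in\cH(\bA)$, then $(\re\la_j)v^*Hv>0$ for all $j$. Hence $q(\bA)$ is invertible for each polynomial $q$ without zeros in $\Omega$.

Let $\PRO_d$ be the class of rational functions $f$ over $\BF$ that have an Agler decomposition \cite{A90}
\begin{equation}\label{Agler}
f(z)+\ov{f(w)}=\sum_{i=1}^m\ov{g_i(w)}\,(z_{j(i)}+\ov{w}_{j(i)})\,g_i(z),\qquad z,w\in\Omega.
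\end{equation}
Here $j(i)\in\{1,\ldots,d\}$, the $g_i$ are rational over $\BF$, and $f,g_1,\ldots,g_m$ have a common denominator without zeros in $\Omega$. Taking $w=z$ and $w=-\ov z$ gives $\re f\ge0$ on $\BC_+^d$ and $\ov{f(-\ov z)}=-f(z)$. For $d=1$ and $\BF=\BR$, Foster's partial fraction expansion shows that $\PRO_1=\PRO$. Our lower bounds do not depend on this choice of class, since they exclude all analytic functions with nonnegative real part.

The next result is known in essence; see \cite{BMV16,PTD22}. We include a proof to have it in the present form over both fields. It combines Agler's cone separation argument with a realization argument as in \cite[Section 6]{tHvdM22}.

\begin{proposition}\label{P:Complete}
Let $\bA$ be an admissible $d$-tuple in $\BF^{n\times n}$ and $B\in\BF^{n\times n}$. Then $B=f(\bA)$ for some $f\in\PRO_d$ if and only if $\bA\le_kB$ for all $k$.
\end{proposition}

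\begin{proof}[\bf Proof]
Let $B=f(\bA)$. Clear denominators in \eqref{Agler}, replace each monomial $\ov w^\alpha z^\beta$ by $(\bA^\alpha)^*X\bA^\beta$, and divide by the denominators again. This gives
\[
\cL_B(X)=\sum_i g_i(\bA)^*\cL_{A_{j(i)}}(X)g_i(\bA).
\]
The same identity holds for $\bA^{(k)}$ and $B^{(k)}$, so $\bA\le_kB$.

Conversely, assume $\bA\le_nB$. Consider the convex cone
\[
\cK=\Big\{\sum_{j=1}^d \big(A_j^{(n)}P_j+P_jA_j^{(n)*}\big)\colon P_j\in\cH_{n^2},\ P_j\ge0\Big\}.
\]
It is closed, because the trace pairing with a fixed element of $\cH(\bA^{(n)})$ bounds $\sum_j\tr P_j$. Its dual cone is $\ov{\cH}(\bA^{(n)})$. Put $e=\vect I_n$. By assumption $B^{(n)}ee^*+ee^*B^{(n)*}$ pairs nonnegatively with the dual cone, so it lies in $\cK$. Split the corresponding $P_j$ into rank one terms $(\vect C_i)(\vect C_i)^*$, $i=1,\ldots,m$, where the $i$-th term belongs to $P_{j(i)}$. Since $Y^{(n)}\vect C=\vect(YC)$, the matrices
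\begin{align*}
L&=\mat{\vect I_n&\vect C_1&\cdots&\vect C_m},\\
M&=\mat{\vect B&-\vect(A_{j(1)}C_1)&\cdots&-\vect(A_{j(m)}C_m)}
\end{align*}
satisfy $ML^*+LM^*=0$. Thus $(L-M)(L-M)^*=(L+M)(L+M)^*$, and $L-M=(L+M)U^T$ for a unitary matrix $U$ over $\BF$. Let $Z(z)=\operatorname{diag}(z_{j(i)})_{i=1}^m$ and let $\bC$ be the block column of the $C_i$. Then
\begin{equation}\label{MatSys}
\mat{I-B\\(I+Z(\bA))\bC}=(U\otimes I_n)\mat{I+B\\(I-Z(\bA))\bC}.
\end{equation}
We have $U_{11}\ne-1$, for otherwise the first row would read $I-B=-I-B$.

For $z\in\Omega$ consider the square linear system
\begin{equation}\label{ScalSys}
\mat{1-f\\(I+Z(z))g}=U\mat{1+f\\(I-Z(z))g}
\end{equation}
in the unknowns $f\in\BC$ and $g\in\BC^m$. For a solution of the homogeneous system, comparing norms gives $\sum_i(\re z_{j(i)})|g_i|^2=0$. Hence $g=0$, and then $(1+U_{11})f=0$ gives $f=0$. So the determinant of the system has no zeros in $\Omega$, and Cramer's rule defines rational functions $f(z)$ and $g(z)$. Taking the inner product of \eqref{ScalSys} at $z$ with \eqref{ScalSys} at $w$ yields \eqref{Agler}. Cramer's rule over the commutative ring $\BF[\bA]$, applied to \eqref{MatSys}, yields $B=f(\bA)$.
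\end{proof}

\section{Main result}\label{S:Main}

Let $\kappa_\BF(d,n)$ be the least $k\ge1$ such that, for every admissible $d$-tuple $\bA$ in $\BF^{n\times n}$ and every $B\in\BF[\bA]$,
\[
\bA\le_kB\quad\Longrightarrow\quad B=f(\bA)\text{ for some }f\in\PRO_d.
\]
Thus the Cohen-Lewkowicz criterion is valid for all admissible $d$-tuples of size $n$ precisely when $\kappa_\BF(d,n)=1$.

We also consider linear matrix maps given by a Hill representation \cite{H73},
\begin{equation}\label{HillRep}
\cL(V)=\sum_{i,l=1}^m\BH_{il}\,C_iVC_l^*,\qquad \BH=[\BH_{il}]\in\cH_m.
\end{equation}
Let $\rho_\BF(d,n)$ be the least $k\ge1$ such that, for every commuting $d$-tuple $\bA$ in $\BF^{n\times n}$, each $k$-positive map \eqref{HillRep} with $C_1,\ldots,C_m\in\BF[\bA]$ is completely positive. In this notation, \cite[Theorem 1.2]{tHvdM21} states that $\rho_\BF(1,n)=1$.

\begin{theorem}\label{T:Main}
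Let $d,n\ge1$ and $\BF\in\{\BR,\BC\}$.
\begin{itemize}
\item[(i)] We have $\kappa_\BF(1,n)=\rho_\BF(1,n)=1$, and for $d\ge2$,
\[
5^{1-d}\,n^{\frac{d-1}{2d}}\le\kappa_\BF(d,n)\le\rho_\BF(d,n)\le\sqrt{d\,2^{d+1}}\;n^{\frac{d-1}{2d}}.
\]
\item[(ii)] Let $\nu$ be the largest integer with $\binom{\nu^2+1}{2}\le n$, so that $\nu=(2n)^{1/4}+O(1)$. Then
\[
\nu-1\le\kappa_\BC(2,n)\le\rho_\BC(2,n)\le\nu,\qquad
\nu-1\le\kappa_\BR(2,n)\le\rho_\BR(2,n)\le(8n)^{1/4}.
\]
If $n\ge\binom{\nu^2+1}{2}+(\nu-1)\binom\nu2$, then $\kappa_\BC(2,n)=\nu$.
\item[(iii)] We have $\kappa_\BR(2,n)=1$ if and only if $n\le6$, and $\kappa_\BC(2,n)=1$ if and only if $n\le10$. The same holds with $\rho$ in place of $\kappa$.
\end{itemize}
\end{theorem}

The case $d=1$ contains the conjecture of \cite{CL09}. We do not regard that as new, since the eigenvalue condition in the thesis result quoted above can be met by rescaling $B$.

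The closest earlier upper bound that we know of is Timoney's theorem \cite{T00}: over $\BC$, a $\lfloor\sqrt m\rfloor$-positive map \eqref{HillRep} is completely positive. Gerstenhaber \cite{G61} proved that $\dim\BF[\bA]\le n$ for $d=2$, and Li, Luo, Song and Zeng \cite{LLSZ26} recently proved that $\dim\BF[\bA]\le(2^d-1)(n-1)+1$ for all $d$. Together these give $\rho_\BC(d,n)=O(\sqrt n)$ for fixed $d$. Theorem \ref{T:Main} lowers the exponent for every $d$, and shows that the new exponent is optimal.

The lower bounds come from the following examples, in which interpolation fails by an arbitrarily large margin while the size of the matrices stays fixed.

\begin{theorem}\label{T:Examples}
Let $d,q\ge2$, put $k=q^{d-1}$, and assume that
\[
n\ge(5q^2)^d,\qquad\text{or that}\qquad d=2\ \text{ and }\ n\ge\binom{k^2+1}{2}+(k-1)\binom k2.
\]
For every $K\ge0$ there exist an admissible $d$-tuple $\bA$ in $\BR^{n\times n}$ and a matrix $B\in\BR[\bA]$, all with $1$ as their only eigenvalue, such that:
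\begin{itemize}
\item[(a)] $\bA\le_{k-1}B$, both over $\BR$ and over $\BC$;
\item[(b)] no analytic function $f$ on $\BC_+^d$ with $\re f\ge-K$ satisfies $f(\bA)=B$.
\end{itemize}
\end{theorem}

\section{Hill representations and functionals of low rank}\label{S:Hill}

Let $\cW$ be a subspace of $\BF^{n\times n}$, with dual space $\cW^\vee$. For $Y\in\BF^{n\times n}$ define $\ell_Y\in\cW^\vee$ by $\ell_Y(X)=\tr(XY)$, and set
\[
\fY_k(\cW)=\{\ell_Y\colon\rank Y\le k\}=\{X\mapsto y^TX^{(k)}x\colon x,y\in\BF^{kn}\}.
\]
This set is invariant under scalar multiplication, and $\fY_n(\cW)=\cW^\vee$. Let $\rho(\cW)$ be the least $k\ge1$ for which $\fY_k(\cW)$ is dense in $\cW^\vee$. The set $\fY_1(\cW)$ is the range of the bilinear map studied in \cite[Section 5]{tHvdM22}, and property (C1) of that paper implies $\rho(\cW)=1$. For the role of low rank functionals in operator algebras and in interpolation, see \cite{Az86,DH11}.

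\begin{lemma}\label{L:Hill}
All $k$-positive maps \eqref{HillRep} with $C_1,\ldots,C_m\in\cW$ are completely positive if and only if $k\ge\rho(\cW)$. Hence $\rho_\BF(d,n)$ is the maximum of $\rho(\BF[\bA])$ over all commuting $d$-tuples in $\BF^{n\times n}$.
\end{lemma}

\begin{proof}[\bf Proof]
We may take $C_1,\ldots,C_m$ to be a basis of $\cW$, and identify $\ell\in\cW^\vee$ with $\zeta=(\ell(C_i))_i\in\BF^m$. Testing on rank one positive matrices shows that $\cL$ is $k$-positive exactly when the form $\sum\BH_{il}\zeta_i\ov\zeta_l$ is nonnegative on $\fY_k(\cW)$. So $\cL$ is completely positive exactly when this form is nonnegative on $\BF^m$. If $\fY_k(\cW)$ is dense, the two conditions agree. If it is not, there are a unit vector $\eta$ and a number $\theta<1$ such that the form $\theta\|\zeta\|^2-|\eta^*\zeta|^2$ is nonnegative on $\fY_k(\cW)$. This form is negative at $\eta$.
\end{proof}

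For $d\ge2$ there is no single map $\cL_B\cL_A^{-1}$ to which Lemma \ref{L:Hill} could be applied. The number $\rho$ still controls the Lyapunov order, but this needs a separate argument.

\begin{proposition}\label{P:Level}
Let $\bA$ be admissible, $\fA=\BF[\bA]$, $B\in\fA$ and $k\ge\rho(\fA)$. If $\bA\le_kB$, then $\bA\le_lB$ for all $l$.
\end{proposition}

\begin{proof}[\bf Proof]
Call a Hermitian form $h$ on a finite dimensional $\fA$-module $V$ {\em strict} if $\re h(A_jv,v)>0$ for all $j$ and all $v\ne0$. Forms are linear in the first variable. On $V=\BF^{kn}$ the strict forms are $h(u,v)=v^*Hu$ with $H\in\cH(\bA^{(k)})$.\smallskip

\noindent{\bf Step 1.} We show how strict forms pass to quotients and extend from submodules. Let $h$ be a strict form on $V$ and let $V_0$ be a submodule. The restriction of $h$ to $V_0$ is strict, hence nondegenerate, so $V=V_0\oplus V_0^\perp$. Identifying $V/V_0$ with $V_0^\perp$ gives a Hermitian form $\widehat h$ on $V/V_0$ with
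\begin{equation}\label{Quot}
\widehat h(u+V_0,v+V_0)=h(u,v),\qquad u\in V,\ v\in V_0^\perp.
\end{equation}
By \eqref{Quot}, $\widehat h$ is strict.

Moreover, every strict form on $V_0$ extends to a strict form on $V$. To see this, let $h_1$ be any Hermitian extension and let $h_2$ be the pullback of $\widehat h$ to $V$. Then $\re h_2(A_jv,v)\ge0$, with equality only for $v\in V_0$, while $\re h_1(A_jv,v)>0$ for $0\ne v\in V_0$. By compactness of the unit sphere, the extension $h_1+th_2$ is strict for large $t$.\smallskip

\noindent{\bf Step 2.} Suppose that $\bA\le_lB$ fails. Then $\re \xi^*HB^{(l)}\xi<0$ for some $H\in\ov{\cH}(\bA^{(l)})$ and $\xi\in\BF^{ln}$. Take $H_0\in\cH(\bA)$. For small $t>0$, the form
\[
g(X,Y)=(Y^{(l)}\xi)^*HX^{(l)}\xi+t\tr(Y^*H_0X)
\]
on the module $\fA$ is strict and satisfies $\re g(B,I)<0$. Both properties persist under small Hermitian perturbations of $g$.

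The map $g\mapsto g(\cdot,I)$ is a real linear surjection, and hence an open map, from the Hermitian forms on $\fA$ onto $\{\ell\in\fA^\vee\colon\ell(I)\in\BR\}$. The set $\fY_k(\fA)$ meets the latter space in a dense subset. Indeed, if $\ell(I)$ is real and nonzero and $\ell_i\to\ell$ with $\ell_i\in\fY_k(\fA)$, then also $(\ell(I)/\ell_i(I))\ell_i\to\ell$. After perturbing $g$ we may therefore assume that
\[
g(X,I)=y^TX^{(k)}x,\qquad X\in\fA,
\]
for some $x,y\in\BF^{kn}$.\smallskip

\noindent{\bf Step 3.} The ideal $\cJ=\{X\in\fA\colon X^{(k)}x=0\}$ is now $g$-orthogonal to $I$. The module $\fA/\cJ$ is isomorphic to the submodule of $\BF^{kn}$ generated by $x$. By \eqref{Quot}, $g$ induces a strict form $h$ on this submodule with $h(B^{(k)}x,x)=g(B,I)$. Since $H_0^{(k)}$ gives a strict form on $\BF^{kn}$, Step 1 shows that $h$ extends to a strict form on $\BF^{kn}$. The matrix of this extension is in $\cH(\bA^{(k)})$ but not in $\ov{\cH}(B^{(k)})$. Hence $\bA\le_kB$ fails.
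\end{proof}

In view of Lemma \ref{L:Hill}, the complex dimension estimate in the next lemma is Timoney's theorem \cite{T00}. The real one follows the usual rank reduction argument of semidefinite programming; cf.\ \cite{P98}. We also need the matrices $P$ and $Q$.

\begin{lemma}\label{L:Compress}
Suppose $r=\rho(\cW)\ge2$. There exist $P\in\BF^{n\times r}$ and $Q\in\BF^{r\times n}$ such that the space
\[
\cZ=\{Z\in\BF^{r\times r}\colon\tr(QXPZ)=0\text{ for all }X\in\cW\}
\]
is zero if $\BF=\BC$, and contains no nonzero symmetric matrix and no rank one matrix if $\BF=\BR$. In particular, $\dim\cW\ge r^2$ if $\BF=\BC$, and $\dim\cW\ge r(r+1)/2$ if $\BF=\BR$.
\end{lemma}

\begin{proof}[\bf Proof]
The complement $\cO$ of the closure of $\fY_{r-1}(\cW)$ is open and nonempty, so it contains an element $\ell_{PQ}$ of $\fY_r(\cW)$. Then $\ell_{PGQ}\in\cO$ for all $G$ near $I_r$. For such $G$ and for $Z\in\cZ$, the matrix $G^{-1}Z$ has no nonzero eigenvalue $\mu\in\BF$. Otherwise $G-Z/\mu$ would be singular, and $\ell_{PGQ}=\ell_{P(G-Z/\mu)Q}$ would lie in $\fY_{r-1}(\cW)$.

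Taking $G=I_r$ excludes nonzero real symmetric $Z$. For any $Z\ne0$ we can choose $G$ near $I_r$ with $\tr(G^{-1}Z)\ne0$. This excludes $Z$ if $\BF=\BC$ or if $\rank Z=1$. Finally, $\dim\cW\ge r^2-\dim\cZ$.
\end{proof}

\section{When does level $k$ suffice}\label{S:Socle}

In this section $\bN=(N_1,\ldots,N_d)$ is a commuting tuple of nilpotent matrices in $\BF^{n\times n}$. We write $\fA=\BF[\bN]$, and $\fm$ for the nilpotent ideal generated by $N_1,\ldots,N_d$. The {\em socle} of $\fA$ is
\[
\cS=\{X\in\fA\colon N_1X=\cdots=N_dX=0\}.
\]
The gain over the bound $O(\sqrt n)$ comes from the following result, which allows us to apply Lemma \ref{L:Compress} to $\cS$ instead of $\fA$.

\begin{proposition}\label{P:Socle}
We have $\rho(\fA)=\rho(\cS)$.
\end{proposition}

\begin{proof}[\bf Proof]
Restricting functionals gives $\rho(\cS)\le\rho(\fA)$. For the converse put $k=\rho(\cS)$. Let $V$ and $W$ be copies of $\BF^{kn}$ on which $X\in\fA$ acts by $X^{(k)}$ and by its transpose, respectively. Let $\fA$ act on $\fA^\vee$ by $(Y\ell)(X)=\ell(XY)$. Since $\fA$ is commutative, the map
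\[
\beta\colon V\times W\to\fA^\vee,\qquad\beta(x,y)(X)=y^TX^{(k)}x,
\]
is $\fA$-bilinear. Its range is $\fY_k(\fA)$. The common kernel of the functionals in $\fm\fA^\vee$ is $\cS$, so $\fm\fA^\vee$ consists precisely of the functionals that vanish on $\cS$.

The polynomial map $\beta_0(x,y)=\beta(x,y)|_\cS$ has dense range in $\cS^\vee$. This range is semialgebraic, so its complement has measure zero. By Sard's theorem, almost every element of $\cS^\vee$ is a regular value of $\beta_0$ that is attained. The functionals $\ell\in\fA^\vee$ whose restriction to $\cS$ is such a value are dense in $\fA^\vee$. We show that each of them is in the range of $\beta$.

Choose $(x,y)$ with $\beta_0(x,y)=\ell|_\cS$. The derivative
\[
D\colon V\oplus W\to\fA^\vee,\qquad D(u,v)=\beta(u,y)+\beta(x,v),
\]
is a module map, and by regularity it is surjective modulo $\fm\fA^\vee$. As $\fm$ is nilpotent, $D$ is surjective. Hence $D$ maps $\fm^i(V\oplus W)$ onto $\fm^i\fA^\vee$ for every $i$.

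We now argue as in Hensel's lemma. Suppose that $i\ge1$ and
\begin{equation}\label{Hensel}
(x_i-x,y_i-y)\in\fm(V\oplus W),\qquad \ell-\beta(x_i,y_i)\in\fm^i\fA^\vee.
\end{equation}
For $i=1$ this holds with $(x_1,y_1)=(x,y)$. Write $\ell-\beta(x_i,y_i)=D(u,v)$ with $(u,v)\in\fm^i(V\oplus W)$. Then
\[
\ell-\beta(x_i+u,y_i+v)=-\beta(u,y_i-y)-\beta(x_i-x,v)-\beta(u,v)\in\fm^{i+1}\fA^\vee.
\]
So $(x_{i+1},y_{i+1})=(x_i+u,y_i+v)$ satisfies \eqref{Hensel} with $i+1$ in place of $i$. Once $\fm^i=0$, we have $\ell=\beta(x_i,y_i)$.
\end{proof}

Next we estimate the dimension of the socle. Counting arguments of this type are classical in commutative algebra; cf.\ \cite{B81}.

\begin{lemma}\label{L:SocleDim}
Let $s=\dim\cS$. Then $s\le d\,2^dn^{(d-1)/d}$, and $s=1$ if $d=1$. If $d=2$, then $\binom{s+1}2\le n$, and equality implies that $\fm^s=0$ and $\cS=\fm^{s-1}$.
\end{lemma}

\begin{proof}[\bf Proof]
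Let $\prec$ order the multi-indices in $\BN^d$, where $\BN=\{0,1,\ldots\}$, first by total degree and then lexicographically. Let $\fA_\alpha$ be the span of the $\bN^\gamma$ with $\gamma\succ\alpha$, and put
\[
\Delta=\{\alpha\in\BN^d\colon\bN^\alpha\notin\fA_\alpha\}.
\]
The matrices $\bN^\alpha$ with $\alpha\in\Delta$ form a basis of $\fA$, and those with $|\alpha|\ge i$ form a basis of $\fm^i$. Since $N_j\fA_\alpha\subset\fA_{\alpha+e_j}$, the set $\Delta$ is downward closed in the coordinatewise order. Call its coordinatewise maximal elements {\em corners}. Let $0\ne X\in\cS$, and let $\alpha$ be the $\prec$-least index in the expansion of $X$ in this basis. From $N_jX=0$ we get $\alpha+e_j\notin\Delta$ for all $j$, so $\alpha$ is a corner. By Gaussian elimination, $\Delta$ has at least $s$ corners. This settles $d=1$.

Let $d=2$. List $s$ corners by increasing first coordinate, numbered from $0$ to $s-1$. Their second coordinates decrease strictly, so corner number $i$ dominates $(i,s-1-i)$. Thus $\Delta$ contains $\{\alpha\colon|\alpha|<s\}$. By Gerstenhaber's theorem, $\binom{s+1}2\le|\Delta|\le n$. In case of equality, $\Delta=\{\alpha\colon|\alpha|<s\}$. Then $\fm^s=0$, and $\fm^{s-1}$ is an $s$-dimensional subspace of $\cS$.

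For general $d$ we use the inequality $|\Delta|\le2^dn$. It follows from the theorem of \cite{LLSZ26} quoted above, and we add a short verification for completeness. Choose $x\in\BF^n$ with $\dim\fA x$ maximal and let $\cJ=\{X\in\fA\colon Xx=0\}$. If $X\in\cJ$ and $Xy\notin\fA x$, then $\dim\fA(x+ty)>\dim\fA x$ for small $t\ne0$. Hence $\cJ\BF^n\subset\fA x$, and so $\cJ^2=0$. Let $\Delta_0$ be the analogue of $\Delta$ for $\fA/\cJ$, so that $|\Delta_0|=\dim\fA x\le n$. If $\alpha\notin\Delta_0$, then $\bN^\alpha-Y\in\cJ$ for some $Y\in\fA_\alpha$, and squaring gives $2\alpha\notin\Delta$. Therefore $\gamma\mapsto\lfloor\gamma/2\rfloor$ maps $\Delta$ into $\Delta_0$, and $|\Delta|\le2^dn$.

Put $a=2n^{1/d}$, so that $|\Delta|\le a^d$. Fix $j$ and consider the corners $\alpha$ with $\alpha_j=\max_i\alpha_i$. They lie on distinct lines parallel to $e_j$. At most $a^{d-1}$ of them have $\alpha_j+1\le a$, since each of the other coordinates then takes at most $a$ values. Each of the remaining ones lies on a line with more than $a$ points of $\Delta$, so there are at most $a^{d-1}$ of those as well. Summing over $j$ gives $s\le2d\,a^{d-1}$.
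\end{proof}

For pairs, the results so far show that $\rho(\fA)\ge2$ requires $n\ge6$ over $\BR$ and $n\ge10$ over $\BC$. Both numbers can be raised by one.

\begin{lemma}\label{L:Small}
Let $d=2$. If $\BF=\BR$ and $n\le6$, or $\BF=\BC$ and $n\le10$, then $\rho(\fA)=1$.
\end{lemma}

\begin{proof}[\bf Proof]
Suppose $\rho(\fA)\ge2$. Put $p=2$ if $\BF=\BR$ and $p=3$ if $\BF=\BC$. Proposition \ref{P:Socle} and Lemmas \ref{L:Compress} and \ref{L:SocleDim} force $\rho(\cS)=2$, $\dim\cS=p+1$, $\fm^{p+1}=0$ and $\cS=\fm^p$. Apply Lemma \ref{L:Compress} to $\cS$ and set
\[
\Theta_i=QN_1^{p-i}N_2^iP\in\BF^{2\times2},\qquad i=0,\ldots,p.
\]
In the complex case these matrices span $\BC^{2\times2}$. In the real case $\cZ$ is spanned by one invertible matrix. So in both cases, for $a,w\in\BC^2$,
\begin{equation}\label{Trans}
a^T\Theta_iw=0\text{ for all }i\quad\Longrightarrow\quad a=0\text{ or }w=0.
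\end{equation}

For $0\le t\le p$ consider the block Hankel matrix $G_t=[\Theta_{i+j}]$ with $0\le i\le p-t$ and $0\le j\le t$. It is the product of the block column $[QN_1^{p-t-i}N_2^i]_i$, which vanishes on $\fm^{t+1}\BF^n$, and the block row $[N_1^{t-j}N_2^jP]_j$, whose range lies in $\fm^t\BF^n$. Hence
\begin{equation}\label{RankSum}
\sum_{t=0}^p\rank G_t\le\sum_{t=0}^p\dim(\fm^t\BF^n/\fm^{t+1}\BF^n)=n.
\end{equation}
By \eqref{Trans}, $\rank G_0=\rank G_p=2$. A nonzero vector $(u,-v)$ in the complex kernel of $G_1$ satisfies $\Theta_iu=\Theta_{i+1}v$ for $i<p$. The vectors $u$ and $v$ must be independent. Indeed, if both were multiples of some $w\ne0$, then all $\Theta_iw$ would lie on one line, contrary to \eqref{Trans}. Thus the quadratic form $\det\mat{u&v}$ has no nontrivial zero on the complex kernel of $G_1$. This kernel therefore has dimension at most one, and $\rank G_1\ge3$. For $p=2$, \eqref{RankSum} now gives $n\ge7$, a contradiction.

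For $p=3$, transposition gives $\rank G_2\ge3$ as well, and \eqref{RankSum} forces $\rank G_1=\rank G_2=3$. So there exist $u,v$ as above, and $a,b\in\BC^2$, not both zero, with $a^T\Theta_i=b^T\Theta_{i+1}$ for $i<3$. Then
\[
a^T\Theta_iv=b^T\Theta_{i+1}v=b^T\Theta_iu\quad(i<3),\qquad a^T\Theta_3v=a^T\Theta_2u=b^T\Theta_3u.
\]
As the $\Theta_i$ span $\BC^{2\times2}$, it follows that $va^T=ub^T$. This contradicts the independence of $u$ and $v$.
\end{proof}

\section{The examples and the proof of the main theorem}\label{S:Proof}

The examples rest on the fact that a nonzero matrix which annihilates all $k\times k$ matrices of trace zero, under the trace pairing, has rank $k$. We arrange that the top degree monomials in $\bN$ span a full $k\times k$ corner, while all of them have trace nearly zero. Functionals of rank below $k$ are then uniformly controlled by their values on these monomials, but the trace is not. Placing a prescribed subspace in a corner of an algebra, and using the trace zero matrices for this purpose, are familiar devices in the theory of reflexive algebras \cite{Az86,W87}. The point here is to do so with $d$ commuting generators of nearly minimal size.

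Call a real commuting tuple $\bN$ {\em graded of depth $p$}, where $p\ge2$, if $\BR^n=V_0\oplus\cdots\oplus V_p$ with $N_jV_i\subset V_{i+1}$ for $i<p$ and $N_jV_p=0$. A {\em corner matrix} is one that maps $V_0$ into $V_p$ and vanishes on the other summands. The resulting map $V_0\to V_p$ is its {\em block}. Each $\bN^\gamma$ with $|\gamma|=p$ is a corner matrix. The size $n$ can be increased, without changing any of these blocks, by adding to $V_1$ a summand on which all $N_j$ vanish.

\begin{lemma}\label{L:Graded}
Let $\bN$ be graded of depth $p$, put $A_j=I+N_j$, and let $E$ be a real corner matrix. Then $\bA$ is admissible, and the following hold.
\begin{itemize}
\item[(a)] Suppose that $|\ell(E)|\le1$ for every $\ell\in\fY_l(\BF^{n\times n})$ such that $|\ell(\bN^\gamma)|\le(2p)^p$ whenever $|\gamma|=p$. Then $\bA\le_lI+E$ over $\BF$.
\item[(b)] If $f$ is analytic on $\BC_+^d$, $\re f\ge-K$ and $f(\bA)=I+E$, then $E=\sum_{|\gamma|=p}c_\gamma\bN^\gamma$ with $|c_\gamma|\le2+2K$.
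\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
Choose an inner product in which the $V_i$ are orthogonal, and rescale it by $\theta^i$ on $V_i$. For small $\theta>0$ all $N_j$ have norm less than one, so the matrix of this inner product is in $\cH(\bA)$.

(a) Since $\cH(\bA^{(l)})$ is nonempty, it is dense in $\ov{\cH}(\bA^{(l)})$. So it suffices to consider $H\in\cH(\bA^{(l)})$. By Lyapunov's theorem, $H>0$. In the norm defined by $H$, the Cayley transform $T_j=(I-A_j^{(l)})(I+A_j^{(l)})^{-1}$ is a contraction. It satisfies $T_j^{p+1}=0$, so
\[
N_j^{(l)}=(I-T_j)(I+T_j)^{-1}-I=2\sum_{i=1}^p(-T_j)^i
\]
has norm at most $2p$. If $\xi^*H\xi=1$, the functional $\ell(X)=\xi^*HX^{(l)}\xi$ therefore satisfies the bounds in the hypothesis. Hence $\re\ell(I+E)\ge0$, as required.

(b) Let $c_\gamma$ be the Taylor coefficients of $f$ at $(1,\ldots,1)$, so that $f(\bA)=\sum c_\gamma\bN^\gamma$. The grading gives $c_0=1$ and $E=\sum_{|\gamma|=p}c_\gamma\bN^\gamma$. The function $f+K$ has nonnegative real part on the unit polydisk centered at $(1,\ldots,1)$. Carath\'eodory's coefficient inequality gives $|c_\gamma|\le2(1+K)$ for $\gamma\ne0$.
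\end{proof}

We start with a real counterexample of the smallest possible size.

\begin{example}\label{E:Seven}
Let $\ep=1/50$. Define $N_1,N_2\in\BR^{7\times7}$ on the standard basis by
\[
\begin{array}{c|ccccccc}
&e_1&e_2&e_3&e_4&e_5&e_6&e_7\\ \hline
N_1&e_3&e_4&e_6&e_7&-e_6&0&0\\
N_2&e_4&e_5&e_7&-e_6&(\ep-1)e_7&0&0
\end{array}
\]
These matrices commute and form a graded pair of depth $2$, with summands of dimensions $2,3,2$. The blocks of $N_1^2$, $N_1N_2$ and $N_2^2$ are
\[
\mat{1&0\\0&1},\qquad\mat{0&-1\\1&0},\qquad\mat{-1&0\\0&\ep-1}.
\]
Put $A_j=I+N_j$ and $B=I+E$, where $E=\frac1{23}e_7e_2^T=\frac1{23\ep}(N_1^2+N_2^2)$. Then $B\in\BR[\bA]$. For $\ell(X)=y^TXx$ with $x,y\in\BR^7$ we have
\[
(y_7x_2)^2\le(y_6^2+y_7^2)(x_1^2+x_2^2)=\ell(N_1^2)^2+\ell(N_1N_2)^2.
\]
Since $16\sqrt2<23$, Lemma \ref{L:Graded}(a) gives $\bA\le_1B$ over $\BR$. The three blocks above are linearly independent, and the coefficient of $N_2^2$ in $E$ is $50/23>2$. By Lemma \ref{L:Graded}(b), no analytic $f$ with $\re f\ge0$ on $\BC_+^2$ satisfies $f(\bA)=B$.
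\end{example}

For the general construction, fix $d,q\ge2$. Let $\Gamma=\{0,\ldots,q-1\}^{d-1}$, which has $k=q^{d-1}$ elements, and let $\tau=(q-1,\ldots,q-1)\in\Gamma$. For $\ep\ge0$ define polynomials in $t=(t_1,\ldots,t_{d-1})$ by
\[
h=\sum_{\alpha\in\Gamma\setminus\{\tau\}}t^{(q+1)\alpha},\qquad
\la_\alpha=t_1t^{\tau+q\alpha}\quad(\alpha\in\Gamma\setminus\{\tau\}),\qquad
\la_\tau=\ep-t_1h.
\]
We index $k\times k$ matrices by $\Gamma$ and define the linear map
\[
\Phi_\ep\colon\BC^{k\times k}\to\BC[t],\qquad\Phi_\ep(Y)=\sum_{\alpha,\beta\in\Gamma}Y_{\alpha\beta}\,t^\beta\la_\alpha.
\]

\begin{lemma}\label{L:Phi}
We have $\Phi_\ep(I_k)=\ep t^\tau$. The map $\Phi_\ep$ is injective for $\ep>0$, and the kernel of $\Phi_0$ is $\BC I_k$.
\end{lemma}

\begin{proof}[\bf Proof]
With $v_\alpha=\sum_\beta Y_{\alpha\beta}t^\beta$ we have
\[
\Phi_\ep(Y)=t_1t^\tau\sum_{\alpha\ne\tau}t^{q\alpha}v_\alpha+(\ep-t_1h)v_\tau.
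\]
For $v_\alpha=t^\alpha$ this equals $\ep t^\tau$. Now let $\Phi_\ep(Y)=0$. If $v_\tau=0$, then $Y=0$, because the exponents $q\alpha+\beta$ with $\alpha,\beta\in\Gamma$ are distinct.

If $\ep>0$, then $\ep-t_1h$ has nonzero constant term, so $t_1t^\tau$ divides $v_\tau$. As $v_\tau$ has degree less than $q$ in $t_1$, we get $v_\tau=0$. If $\ep=0$, then $h(0)=1$ shows that $t^\tau$ divides $v_\tau$, so $v_\tau=ct^\tau$ for a scalar $c$. The case $v_\tau=0$ then applies to $Y-cI_k$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Examples}]
Let $\ep>0$, and put
\[
b=|\tau|=(d-1)(q-1),\qquad p=1+2b+q(b-1).
\]
Since $|\alpha|\le b-1$ for $\alpha\in\Gamma\setminus\{\tau\}$, all products $t^\beta\la_\alpha$ with $\alpha,\beta\in\Gamma$ have degree at most $p$.\smallskip

\noindent{\bf Step 1.} We construct the tuple. Let $\cR_m$ be the space of real homogeneous polynomials of degree $m$ in $t_1,\ldots,t_{d-1}$ and one further variable $t_d$. Let $\sigma_j$ be the backward shift that divides a monomial by $t_j$ when possible and sends it to zero otherwise. The maps $\sigma_1,\ldots,\sigma_d$ commute. Let $F_\alpha\in\cR_{p+b}$ be the polynomial that becomes $t^\tau\la_\alpha$ when $t_d=1$. Define
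\[
V_i=\operatorname{span}\{\sigma^\gamma F_\alpha\colon|\gamma|=i,\ \alpha\in\Gamma\}\subset\cR_{p+b-i}\quad(0\le i<p),\qquad V_p=\BR^\Gamma.
\]
By Lemma \ref{L:Phi}, the $F_\alpha$ form a basis of $V_0$. Let $\pi\colon\cR_b\to V_p$ be the map whose $\beta$-th coordinate is the coefficient of $t^{\tau-\beta}t_d^{|\beta|}$. On $V_0\oplus\cdots\oplus V_p$, let $N_j$ act as $\sigma_j$ on $V_0,\ldots,V_{p-2}$, as $\pi\sigma_j$ on $V_{p-1}$, and as zero on $V_p$. Then $\bN$ is a commuting tuple, graded of depth $p$. Put $A_j=I+N_j$.

For $\gamma=(\gamma',\gamma_d)\in\BN^{d-1}\times\BN$ with $|\gamma|=p$, let $\Theta_\gamma$ be the block of $\bN^\gamma$. Its $(\beta,\alpha)$ entry is the coefficient of $t^{\gamma'+\tau-\beta}$ in $t^\tau\la_\alpha$, which is the coefficient of $t^{\gamma'}$ in $t^\beta\la_\alpha$. Therefore
\begin{equation}\label{PhiTheta}
\Phi_\ep(Y)=\sum_{|\gamma|=p}\tr(\Theta_\gamma Y)\,t^{\gamma'}.
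\end{equation}
By Lemma \ref{L:Phi}, the $\Theta_\gamma$ span $\BR^{k\times k}$, and
\begin{equation}\label{Traces}
\tr\Theta_\gamma=\ep\ \text{ if }\gamma'=\tau,\qquad\tr\Theta_\gamma=0\ \text{ otherwise}.
\end{equation}

\noindent{\bf Step 2.} We bound the size. Note that $\dim V_i\le\dim\cR_{p+b-i}$ holds for $i=p$ as well. Since $(q+3)(q-1)\le\frac43q^2$, we have
\[
p+b+d\le(q+3)b+d\le\tfrac43dq^2+\tfrac14dq^2.
\]
Hence
\[
\sum_{i=0}^p\dim V_i\le\binom{p+b+d}{d}\le\Big(\frac{e(p+b+d)}{d}\Big)^d\le(5q^2)^d.
\]
For $d=2$ we have $b=k-1$ and $p=k^2-1$, and $\dim V_i\le\min\{k(i+1),\,k^2+k-1-i\}$. Using the first bound for $i\le k-2$ and the second for the other $i$ gives
\[
\sum_{i=0}^p\dim V_i\le k\binom k2+\sum_{j=k}^{k^2}j=\binom{k^2+1}2+(k-1)\binom k2.
\]
In either case we enlarge $V_1$ so that the size is exactly $n$.\smallskip

\noindent{\bf Step 3.} We define $B$ and prove (a). Write $\|\cdot\|_\infty$ for the largest modulus of the coefficients of a polynomial, and $\|\cdot\|$ for the operator norm. The singular matrices of norm one form a compact set on which $\Phi_0$ does not vanish. So there are $c,\ep_0>0$, depending only on $d$ and $q$, such that
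\begin{equation}\label{Coercive}
\|\Phi_\ep(Y)\|_\infty\ge c\|Y\|\qquad\text{for all singular }Y\in\BC^{k\times k}\text{ and }0\le\ep\le\ep_0.
\end{equation}
Assume $\ep\le\ep_0$. Put $\delta=c/(k(2p)^p)$, which does not depend on $\ep$. Let $E$ be the corner matrix with block $\delta I_k$, and let $B=I+E$. Since the $\Theta_\gamma$ span $\BR^{k\times k}$, we have $B\in\BR[\bA]$.

Let $\ell\in\fY_{k-1}(\BC^{n\times n})$ satisfy $|\ell(\bN^\gamma)|\le(2p)^p$ for $|\gamma|=p$. Its value on the corner matrix with block $\Theta$ is $\tr(\Theta Y)$, where $Y$ is a $k\times k$ submatrix of a matrix of rank at most $k-1$. So $Y$ is singular. By \eqref{PhiTheta} and \eqref{Coercive}, $\|Y\|\le(2p)^p/c$, and hence $|\ell(E)|=\delta|\tr Y|\le1$. Lemma \ref{L:Graded}(a) gives $\bA\le_{k-1}B$ over $\BC$, and thus also over $\BR$.\smallskip

\noindent{\bf Step 4.} We prove (b). Suppose that $f$ is analytic on $\BC_+^d$, with $\re f\ge-K$ and $f(\bA)=B$. By Lemma \ref{L:Graded}(b), $\delta I_k=\sum_{|\gamma|=p}c_\gamma\Theta_\gamma$ with $|c_\gamma|\le2+2K$. Taking traces and using \eqref{Traces} gives $k\delta\le(2+2K)\ep$. This is false once $\ep$ has been chosen small enough.
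\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Main}]
The inequality $\kappa_\BF(d,n)\le\rho_\BF(d,n)$ follows from Lemma \ref{L:Hill} and Propositions \ref{P:Level} and \ref{P:Complete}.\smallskip

\noindent{\em Upper bounds.} By Lemma \ref{L:Hill} we must bound $r=\rho(\fA)$ for $\fA=\BF[\bA]$, and we may assume $r\ge2$. Suppose first that $\fA$ is generated by $d$ nilpotent matrices, and let $s$ be the dimension of its socle. Proposition \ref{P:Socle} and Lemma \ref{L:Compress} give $r^2\le s$ over $\BC$ and $r(r+1)/2\le s$ over $\BR$. By Lemma \ref{L:SocleDim} this is impossible for $d=1$, and for general $d$ it gives
\[
r^2\le2s\le d\,2^{d+1}n^{(d-1)/d}.
\]
For $d=2$ it gives $\binom{r^2+1}2\le n$ over $\BC$ and $r^4\le4s^2\le8n$ over $\BR$. Together with Lemma \ref{L:Small}, these are the upper bounds in (i)--(iii).

In general, $\fA$ is a direct sum of local algebras $\fA_i$, acting on the summands of a decomposition $\BF^n=\bigoplus_iW_i$. Adding the vectors that represent functionals on the summands shows that $\rho(\fA)\le\max_i\rho(\fA_i)$. If $\fA_i$ has residue field $\BF$, subtracting scalars makes its generators nilpotent, and the first case applies. Otherwise $\BF=\BR$ and the residue field is $\BC$. A square root of $-1$ then lifts through the nilpotent maximal ideal to $\fA_i$. This makes $W_i$ a complex space of dimension at most $n/2$, and $\fA_i$ a complex algebra generated by $d$ nilpotent matrices. Every real functional on $\fA_i$ is the real part of a complex one, and the real part of a complex functional of rank at most $k$ is a real functional of rank at most $k$. So the complex bounds, which are stronger than the real ones, apply to $\fA_i$.\smallskip

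\noindent{\em Lower bounds.} Theorem \ref{T:Examples} with $K=0$ shows that $\kappa_\BF(d,n)\ge q^{d-1}$ whenever its size condition holds.

For (i), put $a=n^{1/(2d)}$. If $a\le5$ there is nothing to prove. Otherwise $q=\lfloor a/\sqrt5\rfloor$ satisfies $q\ge2$, $q\ge a/5$ and $(5q^2)^d\le n$, so $\kappa_\BF(d,n)\ge(a/5)^{d-1}$.

For (ii), note that
\[
\binom{k^2+1}2+(k-1)\binom k2\le\binom{(k+1)^2+1}2.
\]
So we may take $k=\nu-1$, and we may take $k=\nu$ under the additional assumption on $n$. Values $k\le1$ require no example.

For (iii), the case $d=k=2$ gives $\kappa_\BC(2,n)\ge2$ for $n\ge11$. Example \ref{E:Seven}, with $V_1$ enlarged if necessary, gives $\kappa_\BR(2,n)\ge2$ for $n\ge7$.
\end{proof}

\section{Conclusion}

For one matrix, the local summands of the generated algebra have simple socles, and this explains why the Lyapunov order decides the interpolation problem. For admissible commuting pairs the criterion survives up to size $6$ over $\BR$ and size $10$ over $\BC$, and no further. For admissible $d$-tuples with $d$ fixed, the number of copies of the data needed in the worst case is of order $n^{(d-1)/(2d)}$. We have not decided between the values $\nu-1$ and $\nu$ for every $n$ in the case of complex pairs, and we have not found the optimal constants for real pairs or for $d\ge3$.

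\begin{thebibliography}{99}

\bibitem{A90}
J. Agler, On the representation of certain holomorphic functions defined on a polydisc, {\em Oper. Theory Adv. Appl.} {\bf 48} (1990), 47--66.

\bibitem{Az86}
E.A. Azoff, On finite rank operators and preannihilators, {\em Mem. Amer. Math. Soc.} {\bf 64} (1986), no.\ 357.

\bibitem{BMV16}
J.A. Ball, G. Marx and V. Vinnikov, Interpolation and transfer-function realization for the noncommutative Schur-Agler class, arXiv:1602.00762.

\bibitem{B81}
D. Berman, The number of generators of a colength $N$ ideal in a power series ring, {\em J. Algebra} {\bf 73} (1981), 156--166.

\bibitem{CL07}
N. Cohen and I. Lewkowicz, Convex invertible cones and positive real analytic functions, {\em Linear Algebra Appl.} {\bf 425} (2007), 797--813.

\bibitem{CL09}
N. Cohen and I. Lewkowicz, The Lyapunov order for real matrices, {\em Linear Algebra Appl.} {\bf 430} (2009), 1849--1866.

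\bibitem{DH11}
K.R. Davidson and R. Hamilton, Nevanlinna-Pick interpolation and factorization of linear functionals, {\em Integral Equations Operator Theory} {\bf 70} (2011), 125--149.

\bibitem{G61}
M. Gerstenhaber, On dominance and varieties of commuting matrices, {\em Ann. of Math.} {\bf 73} (1961), 324--348.

\bibitem{H73}
R.D. Hill, Linear transformations which preserve Hermitian matrices, {\em Linear Algebra Appl.} {\bf 6} (1973), 257--262.

\bibitem{tHvdM21}
S. ter Horst and A. van der Merwe, A Hill-Pick matrix criteria for the Lyapunov order, arXiv:2111.08979.

\bibitem{tHvdM22}
S. ter Horst and A. van der Merwe, Convex invertible cones and Nevanlinna-Pick interpolation: The suboptimal case, arXiv:2205.13894.

\bibitem{LLSZ26}
J. Li, C. Luo, X. Song and Y. Zeng, Linear bounds and sharp exponential growth for commuting matrix algebra, arXiv:2611.08135.

\bibitem{PTD22}
J.E. Pascoe and R. Tully-Doyle, Induced Stinespring factorization and the Wittstock support theorem, arXiv:2204.02963.

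\bibitem{P98}
G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, {\em Math. Oper. Res.} {\bf 23} (1998), 339--358.

\bibitem{T00}
R.M. Timoney, A note on positivity of elementary operators, {\em Bull. London Math. Soc.} {\bf 32} (2000), 229--234.

\bibitem{W87}
W.R. Wogen, Some counterexamples in nonselfadjoint algebras, {\em Ann. of Math.} {\bf 126} (1987), 415--427.

\end{thebibliography}

\end{document}
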